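\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{\textbf{Identifiability and higher-order expansions for maxima of dynamic multivariate normal copulas}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~Consider $n$ independent observations from $d$-variate normal copulas, the $i$th with correlations $1-m_{jl}(i/n)/\log n$, where the matrix function $m$ is continuous and strictly conditionally negative definite. Their maxima converge to a max-mixture of H\"usler-Reiss distributions. For $d=2$ the limit is known to determine the distribution of the values of $m$. We show that this fails for every $d\ge3$, which answers an open question of Engelke, Kabluchko and Schlather (2015). Among functions whose entries are either constant, or $C^2$ with nonzero derivative outside a finite set, identifiability holds if and only if $d\le3$. If all entries of $m$ are nondecreasing, it holds in every dimension. For two H\"older continuous functions with the same limit, the distributions of the maxima differ either by an explicit term of logarithmic order or by a polynomially small amount. For $d=3$ the second case requires the two distributions of values to be equal.
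\end{quote}

\section{Introduction}\label{sec1}

Let $U_i=(U_{i1},\dots,U_{id})$, $1\le i\le n$, be independent random vectors, where the distribution of $U_i$ is the normal copula with correlation matrix $R_{ni}$. A fixed nonsingular correlation matrix gives asymptotically independent maxima (Sibuya, 1960). H\"usler and Reiss (1989) obtained dependent limits by letting the correlations tend to one. In a dynamic normal copula they also vary with $i$:
\begin{equation}\label{eq1.1}
R_{ni}=\mathbf 1\mathbf 1^{\top}-\frac{m(i/n)}{\log n}.
\end{equation}

Let $\D$ be the set of symmetric $d\times d$ matrices $\Lambda=(\lambda_{jl})$ with zero diagonal such that $a^\top\Lambda a<0$ for all real $a\neq0$ with $\sum_j a_j=0$. It is an open convex cone in $\R^{d(d-1)/2}$. We call a continuous function $m:[0,1]\to\D$ a \emph{profile}. For a profile, the matrices \eqref{eq1.1} are positive definite once $n$ is large. The \emph{mixing measure} $\eta$ of $m$ is the image of Lebesgue measure under $m$.

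By Theorem 3.1 of Engelke et al. (2015) and a change of margins, for $x\in(-\infty,0)^d$,
\begin{equation}\label{eq1.2}
G_n(x):=\mathbb P\Big(n\big(\max_{i\le n}U_{ij}-1\big)\le x_j,\ j\le d\Big)\longrightarrow
G_\eta(x):=\exp\Big(-\int\ell_\Lambda(-x)\,\eta(d\Lambda)\Big).
\end{equation}
Here $\ell_\Lambda(y)=\mathbb E\max_j y_j\exp(W_j-\frac12\operatorname{Var}W_j)$, where $W$ is centered normal with $\mathbb E(W_j-W_l)^2=4\lambda_{jl}$. The same formula defines $G_\eta$ for every probability measure $\eta$ on $\D$. (Engelke et al. use the square roots of the $\lambda_{jl}$ as parameters.)

Most of the literature concerns $d=2$. Frick and Reiss (2013) and Hashorva et al. (2016) gave expansions when the correlation does not depend on $i$. Liao et al. (2016) introduced the model \eqref{eq1.1} and studied inference on $m$. Wang et al. (2017) proved that for a monotone profile $G_n-G_\eta$ has exact order $\log\log n/\log n$.

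We study what the maxima reveal about $m$. They do not depend on the order of the observations, so at most $\eta$ can be recovered. Engelke et al. (2015, Theorem 2.5) proved that $G_\eta$ determines $\eta$ when $d=2$. Their Remark 3.4 leaves open whether this holds for $d\ge3$, and notes that the answer is needed to decide whether convergence of the empirical mixing measures is necessary for convergence of the maxima. They also observe that the question is one about normal mixtures in which the mean is tied to the covariance matrix. For normal mixtures in general, see Teicher (1960), Yakowitz and Spragins (1968) on finite mixtures, and Bruni and Koch (1985) on families with a smooth one-to-one parametrization.

We show that the answer is negative for all $d\ge3$, and that dimensions three and four behave differently. In dimension four, two sinusoidal profiles with disjoint ranges have the same limit. In dimension three there are H\"older continuous counterexamples, but none among the regular profiles defined in Section \ref{sec2}, which include all real analytic ones. This is our main result. Its proof turns the problem into a fourth-order partial differential equation with a source on curves. We also show that monotonicity, the hypothesis of Wang et al. (2017), gives identifiability in every dimension when all entries move in the same direction. Finally, their rate $\log\log n/\log n$ is the first of an infinite sequence of rates at which two models with the same limit can separate.

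Section \ref{sec2} states the results with examples, and Section \ref{sec3} contains the proofs.

\section{Main Results}\label{sec2}

We compare two probability measures $\eta,\tilde\eta$ on $\D$ whose difference $\mu=\eta-\tilde\eta$ has bounded support. A tilde marks the objects belonging to the second model. Put
\[
L_\mu(u)=\int e^{-u^\top\Lambda u}\,\mu(d\Lambda),\quad u\in\C^d,
\qquad H=\Big\{u\in\C^d:\ \sum_ju_j=1\Big\}.
\]
The \emph{order of contact} of $\eta$ and $\tilde\eta$ is the largest $k$ such that $(\sum_ju_j-1)^k$ divides the entire function $L_\mu$. We set $k=\infty$ if $L_\mu\equiv0$. By Lemma \ref{lem3.1} below, $G_\eta=G_{\tilde\eta}$ if and only if $k\ge1$.

\begin{theorem}\label{the2.1}
Let $d\ge3$ and let $k\ge1$ be an integer.
\begin{itemize}
\item[(i)] If $\eta$ dominates a positive multiple of Lebesgue measure on some ball, then there is $\tilde\eta\ne\eta$ with $G_{\tilde\eta}=G_\eta$ and order of contact $k$.
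\item[(ii)] There are two profiles, H\"older continuous with exponent $1/3$, with $\eta\neq\tilde\eta$, $G_\eta=G_{\tilde\eta}$ and order of contact $k$.
\item[(iii)] If $d\ge4$, there are two real analytic profiles with disjoint ranges, $G_\eta=G_{\tilde\eta}$ and infinite order of contact.
\end{itemize}
\end{theorem}

If we use one profile of such a pair for even $n$ and the other for odd $n$, the maxima converge while the empirical mixing measures do not. So the condition of Engelke et al. (2015, Theorem 3.1) is not necessary for any $d\ge3$.

\medskip\noindent{\bf Example 2.1.}~The pair in (iii) is given by the two choices of sign in
\begin{equation}\label{eq2.1}
\begin{pmatrix}m_{13}(s)&m_{14}(s)\\ m_{23}(s)&m_{24}(s)\end{pmatrix}
=\begin{pmatrix}1&1\\1&1\end{pmatrix}
+\frac12\begin{pmatrix}\cos2\pi s&-\sin2\pi s\\ \pm\sin2\pi s&\pm\cos2\pi s\end{pmatrix},
\end{equation}
with all other entries above the diagonal equal to $1$. The entries $m_{13}$ and $m_{24}$ move together in one model and in opposite directions in the other.

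\medskip
Call a profile \emph{regular} if each entry $m_{jl}$ either is constant on $[0,1]$, or is $C^2$ with nonzero derivative outside a finite subset of $[0,1]$. Every profile that is real analytic on $[0,1]$ is regular. A regular profile may cross or retrace itself.

\begin{theorem}\label{the2.2}
Let $d=3$. If $m$ and $\tilde m$ are regular profiles and $G_\eta=G_{\tilde\eta}$, then $\eta=\tilde\eta$.
\end{theorem}

\noindent{\bf Example 2.2.}~Let $m_{12}=1+\frac13\cos2\pi s$, $m_{13}=1+\frac13\sin2\pi s$ and $m_{23}=1\pm\frac13\sin4\pi s$. The joint law of any two entries is the same for both signs. By Theorem \ref{the2.2}, the two limits are nevertheless different.

\medskip
The next result holds in all dimensions and places no condition on the competing measure.

\begin{theorem}\label{the2.3}
Let $d\ge2$, and assume one of the following.
\begin{itemize}
\item[(i)] $\eta$ is the mixing measure of a profile whose entries are all nondecreasing or all nonincreasing.
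\item[(ii)] $\eta$ is the mixing measure of a profile each of whose off-diagonal entries is strictly monotone.
\item[(iii)] Under $\eta$, each $\lambda_{jl}$ takes its values in a compact set of Lebesgue measure zero.
\end{itemize}
Then $\eta$ is the only probability measure $\tilde\eta$ on $\D$ with $G_{\tilde\eta}=G_\eta$.
\end{theorem}

\noindent{\bf Example 2.3.}~Part (i) covers all profiles of the form $m_{jl}(s)=a_{jl}+b_{jl}s^{c_{jl}}$ with $b_{jl}\ge0$ and $c_{jl}>0$. Part (iii) covers every $\eta$ whose support is a compact set of zero length. Hence no compactly supported counterexample has support of smaller Hausdorff dimension than the circles \eqref{eq2.1}.

\medskip
When two limits agree, the order of contact tells which higher-order term separates the models. For integers $h\geq0$ put
\[
r_{n,2h}=\frac{(-1)^{h+1}}{h!\,(\log n)^h},\qquad
r_{n,2h+1}=\frac{(-1)^h\log\log n}{2\,h!\,(\log n)^{h+1}}.
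\]

\begin{theorem}\label{the2.4}
Let $m$ and $\tilde m$ be profiles that are H\"older continuous with exponent $\alpha\in(0,1]$. Assume that $G_\eta=G_{\tilde\eta}=G$, let $k$ be the order of contact, and fix $x\in(-\infty,0)^d$.
\begin{itemize}
\item[(i)] If $k<\infty$, then
\[
\lim_{n\to\infty}\frac{G_n(x)-\tilde G_n(x)}{r_{n,k}}=G(x)A_k(x),\qquad
A_k(x)=\frac{\partial^k}{\partial\beta^k}\int\ell_{\beta\Lambda}(-x)\,\mu(d\Lambda)\Big|_{\beta=1},
\]
and the function $A_k$ is not identically zero.
\item[(ii)] If $k=\infty$, then $G_n(x)-\tilde G_n(x)=O(n^{-\alpha})$. For $d\le3$ this case occurs only if $\eta=\tilde\eta$.
\end{itemize}
\end{theorem}

\noindent{\bf Example 2.4.}~For $k=1,2,3$, the pairs in Theorem \ref{the2.1}(ii) separate at the rates $\log\log n/\log n$, $1/\log n$ and $\log\log n/(\log n)^2$. For the pair \eqref{eq2.1}, $G_n(x)-\tilde G_n(x)=O(1/n)$.

\begin{remark}
Together with the known bivariate result, the theorems give the following picture.
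\begin{itemize}
\item[(i)] Among all profiles, the limit determines $\eta$ if and only if $d=2$.
\item[(ii)] Among regular profiles, the limit determines $\eta$ if and only if $d\le3$.
\item[(iii)] Among H\"older continuous profiles, knowing $G_n$ up to errors smaller than every power of $1/\log n$ determines $\eta$ if and only if $d\le3$. For $d=3$ no fixed power suffices.
\end{itemize}
For $d=3$ we do not know the exact smoothness at which identifiability begins. In particular, general Lipschitz profiles are not covered.
\end{remark}

\section{Proofs}\label{sec3}

The letters $c,C$ denote positive constants that may change from line to line. The first lemma is the transform version of the reduction in Engelke et al. (2015, Remark 3.4).

\begin{lemma}\label{lem3.1}
If $\mu=\eta-\tilde\eta$ has bounded support, then $G_\eta=G_{\tilde\eta}$ if and only if $L_\mu=0$ on $H$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem3.1}.}~~Draw $\Lambda$ from $\eta$, take the version of $W$ with $W_d=0$, and put $V_j=W_j-2\lambda_{jd}$. Then $-\log G_\eta(-y)=\mathbb E\max_jy_je^{V_j}$. Its right derivative in $y_d$ at $y_d=1$ is $\mathbb P(y_je^{V_j}\le1,\ j<d)$. So $G_\eta$ and the law of $V$ determine each other. For $u\in H$ we have $\mathbb E(e^{u\cdot V}\mid\Lambda)=e^{-u^\top\Lambda u}$. Hence the two characteristic functions of $(V_1,\dots,V_{d-1})$ differ by $L_\mu(\ii t,1-\ii\sum_j t_j)$, $t\in\R^{d-1}$. As $L_\mu$ is entire, the lemma follows. \qed

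\medskip
For a polynomial $Q\neq0$ on $\C^N$ let $Q^*=\sum_{\iota}|\partial^\iota Q|$, the sum being over all multi-indices. We use the inequality of Malgrange (see H\"ormander, 1990, Section 7.3): for all entire $F$,
\begin{equation}\label{eq3.1}
Q^*(\xi)|F(\xi)|\le C\sup_{|z|\le1}|(QF)(\xi+z)|,\qquad \xi\in\C^N.
\end{equation}
Note that $Q^*$ is bounded away from zero. Write $\hat\nu(\xi)=\int e^{-\xi\cdot y}\nu(dy)$.

\begin{lemma}\label{lem3.2}
Let $\nu$ be a finite signed measure with compact support in $\R^N$. If $\hat\nu/Q$ is entire and $1/Q^*$ is square integrable on $\ii\R^N$, then $\nu=Q(\partial)f$ for some $f\in L^2(\R^N)$ with compact support.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem3.2}.}~~By \eqref{eq3.1}, $|\hat\nu(\xi)/Q(\xi)|\le Ce^{C|\operatorname{Re}\xi|}/Q^*(\xi)$. Apply the Paley-Wiener-Schwartz theorem and Plancherel's theorem. \qed

\medskip
For $\xi\in\C^3$ put
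\[
q(\xi)=\xi_1\xi_2+\xi_1\xi_3+\xi_2\xi_3,\qquad P(\xi)=q(\xi)^2-2\xi_1\xi_2\xi_3 .
\]
The coefficients of $(\lambda_{12},\lambda_{13},\lambda_{23})$ in $u^\top\Lambda u$ form the vector $\xi(u)=2(u_1u_2,u_1u_3,u_2u_3)$, and
\begin{equation}\label{eq3.2}
P(\xi(u))=16(u_1u_2u_3)^2\big((u_1+u_2+u_3)^2-1\big).
\end{equation}
For general $d\ge3$ we need a polynomial in all the variables $\xi_{jl}$, $j<l$. Define
\[
P_d(\xi)=\Big(\xi_{12}\xi_{13}+\xi_{23}\sum_{l=2}^d\xi_{1l}\Big)^2-2\xi_{12}\xi_{13}\xi_{23}.
\]
Then $P_3=P$, and at $\xi_{jl}=2u_ju_l$,
\begin{equation}\label{eq3.3}
P_d(\xi)=16(u_1u_2u_3)^2\Big(\big(\textstyle\sum_{j\le d}u_j\big)^2-1\Big).
\end{equation}

\noindent{\bf Proof of Theorem \ref{the2.1}.}~~(i) Let $f\ge0$, $f\not\equiv0$, be smooth with support in the ball. Put $\mu=\varepsilon P_d(\partial)^kf\,d\Lambda$. Since $P_d(0)=0$, $\mu$ has total mass zero, so $\tilde\eta=\eta-\mu$ is a probability measure for small $\varepsilon>0$. Integration by parts and \eqref{eq3.3} give
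\[
L_\mu(u)=\varepsilon\,16^k(u_1u_2u_3)^{2k}\Big(\big(\textstyle\sum_ju_j\big)^2-1\Big)^k\displaystyle\int e^{-u^\top\Lambda u}f(\Lambda)\,d\Lambda .
\]
The last integral is positive for real $u$. So the order of contact is exactly $k$, and Lemma \ref{lem3.1} applies.

(ii) Fix $\Lambda_0\in\D$ and write $u_*=u_3+\dots+u_d$. For $y\in\R^3$ define a symmetric matrix $\Lambda(y)$ with zero diagonal by
\[
u^\top\Lambda(y)u=u^\top\Lambda_0u+y\cdot\xi(u_1,u_2,u_*).
\]
The map $y\mapsto\Lambda(y)$ is affine and injective, and it sends a small cube $B$ centered at $0$ into $\D$. Let $f\ge0$, $f\not\equiv0$, be smooth with support in the interior of $B$. Choose $\varepsilon>0$ so that $g=1-\varepsilon P(\partial)^kf$ takes values in $[\frac12,\frac32]$. Let $\eta$ and $\tilde\eta$ be the images under $\Lambda(\cdot)$ of the uniform law on $B$ and of $g$ times that law. The computation in (i), with \eqref{eq3.2} applied to $(u_1,u_2,u_*)$, shows that their order of contact is $k$.

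The Peano curve $\psi:[0,1]\to B$ is H\"older continuous with exponent $1/3$ and maps Lebesgue measure to the uniform law (Milne, 1980). The function $T(t)=\int_0^tg(\psi(s))\,ds$ is a bi-Lipschitz bijection of $[0,1]$. The profiles $\Lambda\circ\psi$ and $\Lambda\circ\psi\circ T^{-1}$ have mixing measures $\eta$ and $\tilde\eta$.

(iii) Let $\Lambda_0=\mathbf 1\mathbf 1^\top-I$, so that $a^\top\Lambda_0a=-|a|^2$ when $\sum_ja_j=0$. In \eqref{eq2.1}, $m(s)-\Lambda_0$ has operator norm $\frac12$, and so $m(s)\in\D$. The two ranges are disjoint, because the last matrix in \eqref{eq2.1} has determinant $\pm1$. For real $u$,
\[
u^\top m(s)u=u^\top\Lambda_0u+(u_1u_3\pm u_2u_4)\cos2\pi s+(-u_1u_4\pm u_2u_3)\sin2\pi s .
\]
This sinusoid has squared amplitude $(u_1^2+u_2^2)(u_3^2+u_4^2)$ for both signs. Hence $\int_0^1e^{-u^\top m(s)u}ds$ does not depend on the sign, and $L_\mu\equiv0$. This identity is an instance of the mean value theorem of \'Asgeirsson (1937). \qed

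\medskip
We now prepare the proof of Theorem \ref{the2.2}. In Lemmas \ref{lem3.3}-\ref{lem3.5} we assume its hypotheses, and also that no off-diagonal entry of $m$ or $\tilde m$ is constant. We identify $\Lambda$ with the covariance matrix of $(W_1,W_2)$ when $W_3=0$,
\[
\Sigma=2\begin{pmatrix}2\lambda_{13}&\lambda_{13}+\lambda_{23}-\lambda_{12}\\ \lambda_{13}+\lambda_{23}-\lambda_{12}&2\lambda_{23}\end{pmatrix}.
\]
This is a linear isomorphism of $\R^3$ onto the space $\mathcal S$ of real symmetric $2\times2$ matrices. Let $K\subset\mathcal S$ be the support of $\mu$, and put $a(\Sigma)=\frac12(\Sigma_{11},\Sigma_{22})^\top$. Lemma \ref{lem3.1} gives
\begin{equation}\label{eq3.4}
\int\exp\Big(\tfrac12t^\top\Sigma t-t\cdot a(\Sigma)\Big)\mu(d\Sigma)=0,\qquad t\in\C^2.
\end{equation}
For a unit vector $w\in\R^2$ let $N_w=I-ww^\top$. A matrix $X\in\mathcal S$ satisfies $Xw=0$ if and only if $X\in\R N_w$. Moreover,
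\[
w\cdot a(N_w)=\tfrac12w_1w_2(w_1+w_2).
\]
This vanishes only in the directions $(1,0)$, $(0,1)$ and $(1,-1)$. In these directions $w^\top\Sigma w$ is a positive multiple of $\lambda_{13}$, $\lambda_{23}$ and $\lambda_{12}$, respectively.

Cut both profiles at their exceptional points and parametrize each piece by $\sigma=\Sigma_{11}$. We obtain finitely many $C^2$ curves $\gamma_i:I_i\to\mathcal S$ on bounded open intervals, each extending continuously to $\bar I_i$. The measure $\mu$ is the sum of the images under $\gamma_i$ of signed measures $h_i(\sigma)d\sigma$, where $h_i$ is continuous and integrable on $I_i$. Let $Z\subset\mathcal S$ be the finite set of end points of the curves. All three entries of $\Lambda$ have nonzero derivative along $\gamma_i$, so
\begin{equation}\label{eq3.5}
w^\top\gamma_i'(\sigma)w=0\quad\Longrightarrow\quad w\cdot a(N_w)\ne0 .
\end{equation}

Let $h(\Sigma)$ be the sum of $h_i(\Sigma_{11})$ over those $i$ with $\gamma_i(\Sigma_{11})=\Sigma$. Let $O$ be the set of $\sigma\in\R$ that are not an end point of any $I_i$ and have a neighborhood on which
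\begin{itemize}
\item any two of the curves defined there are identical or nowhere equal, and
\item each $h\circ\gamma_i$ defined there vanishes identically or nowhere.
\end{itemize}
The set $O$ is open. It is dense, because any interval contains a subinterval on which a given continuous function vanishes identically or nowhere.

Call $\Sigma\in K$ \emph{good} if $\Sigma_{11}\in O$. Near a good point, $K$ is a single $C^2$ curve on which $\mu$ has a continuous nonzero density. Good points are dense in $K$. Indeed, $\mu$ is carried by the points $\Sigma$ such that $h(\Sigma)\neq0$ and $\Sigma_{11}$ is not an end point of any $I_i$. For $\sigma\in O$ close to $\Sigma_{11}$, the densities of the curves through such a point still have nonzero sum, and these curves stay away from the others. So one of them gives a good point close to $\Sigma$.

The next lemma tests \eqref{eq3.4} against Gaussian beams (for these see Ralston, 1982). The term $a(\Sigma)$ makes a beam decay exponentially along its ray, so that it sees only the first point of $K$ on that ray.

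\begin{lemma}\label{lem3.3}
Let $\Sigma_0=\gamma_i(\sigma_0)$ be a good point and let $A=\gamma_i'(\sigma_0)$. Suppose that a unit vector $w$ satisfies $w^\top Aw=0$ and $Aw\ne0$. Then $K$ meets both of the half-lines $\{\Sigma_0+rN_w:r>0\}$ and $\{\Sigma_0+rN_w:r<0\}$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem3.3}.}~~Suppose not, and write $X=\Sigma-\Sigma_0$. By \eqref{eq3.5}, after replacing $w$ by $-w$ if necessary,
\begin{equation}\label{eq3.6}
w\cdot a(X)<0\quad\text{whenever}\quad \Sigma\in K,\ X\ne0,\ Xw=0 .
\end{equation}
Identity \eqref{eq3.4} remains true with $X$ in place of $\Sigma$ in the exponent. Take $t=-\omega\tau$ with $\omega=e^{-\ii\pi/4}$ and $\tau\in\R^2$, and integrate $\tau$ against the normal law $N(\kappa w,I)$, $\kappa>0$. The integrand is bounded by $e^{C|\tau|}$, so Fubini's theorem gives $\int b_\kappa(X)\,\mu(d\Sigma)=0$, where
\[
b_\kappa(X)=\det(I+\ii X)^{-1/2}\exp\Big(\tfrac12\big(\kappa w+\omega a(X)\big)^\top(I+\ii X)^{-1}\big(\kappa w+\omega a(X)\big)-\tfrac12\kappa^2\Big).
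\]
We have $(I+\ii X)^{-1}=I-\ii(I+\ii X)^{-1}X=I-\ii X-X(I+\ii X)^{-1}X$. So the exponent equals
\[
-\frac{\ii\kappa^2}2w^\top Xw-\frac{\kappa^2}2(Xw)^\top(I+\ii X)^{-1}Xw+\kappa\omega\,w\cdot a(X)+O\big(\kappa|Xw||X|+|X|^2\big).
\]
As $\operatorname{Re}(I+\ii X)^{-1}=(I+X^2)^{-1}$, it follows that for $\Sigma\in K$,
\begin{equation}\label{eq3.7}
|b_\kappa(X)|\le C\exp\big(-c\kappa^2|Xw|^2+\kappa\,w\cdot a(X)/\sqrt2\big).
\end{equation}

Fix a small $\delta>0$. By \eqref{eq3.6} and compactness, there is $c_\delta>0$ such that each $\Sigma\in K$ with $|X|\ge\delta$ satisfies $|Xw|\ge c_\delta$ or $w\cdot a(X)\le-c_\delta$. By \eqref{eq3.7}, these points contribute $O(e^{-c\kappa})$ to the integral.

On the rest of $K$ we have $X=sA+\frac12s^2A'+o(s^2)$, where $s=\sigma-\sigma_0$ and $A'=\gamma_i''(\sigma_0)$. In particular $|Xw|\ge c|s|$. Substitute $s=r/\kappa$. Then \eqref{eq3.7} gives the integrable bound $Ce^{-cr^2+C|r|}$, and so
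\[
0=\lim_{\kappa\to\infty}\kappa\int b_\kappa\,d\mu
=h(\Sigma_0)\int_\R\exp\Big(-r^2\big(\tfrac12|Aw|^2+\tfrac{\ii}4w^\top A'w\big)+r\omega\,w\cdot a(A)\Big)dr .
\]
The Gaussian integral and $h(\Sigma_0)$ are both nonzero, which is a contradiction. \qed

\begin{lemma}\label{lem3.4}
If $\gamma_i(\sigma)$ is a good point, then $\gamma_i'(\sigma)$ is positive semidefinite.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem3.4}.}~~The $(1,1)$ entry of $\gamma_i'$ is $1$, so it suffices to exclude a negative determinant. Suppose that one of the curves, $\gamma$, consists of good points and has $\det\gamma'<0$ on an open interval $J$. Choose a $C^1$ unit vector $w(\sigma)$ with $w^\top\gamma'w=0$. Put $N=N_{w(\sigma)}$ and
\[
\Psi(\sigma,r)=\gamma(\sigma)+rN(\sigma).
\]
Since $Nw=0$, we have $w^\top N'w=0$, and so $w^\top(\partial_\sigma\Psi)w=0$. Call $(\sigma,r)$ \emph{focal} if $(\partial_\sigma\Psi)w=0$. At all other points $\Psi$ is an immersion. As $\gamma'w\ne0$, for each $\sigma$ at most one $r$ is focal, and $r=0$ is not. Hence the least and the greatest $r$ with $\Psi(\sigma,r)\in K$ are not both focal. Let $r(\sigma)$ be one of the two that is not focal.

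Cover the nonfocal points by countably many open sets $V$, on each of which $\Psi$ has a $C^1$ left inverse $(\sigma_V,r_V)$ defined on an open subset of $\mathcal S$. For each $V$ and $j$ consider the $C^1$ function $g=\sigma_V\circ\gamma_j$. Its critical values form a countable union of compact null sets, so they form a meager set. The image under $g$ of the noncritical points outside $O$ is also meager, because $g$ is a local diffeomorphism there. Remove from $J$ all these sets and all values taken by the $\sigma_V$ on $Z$. By Baire's theorem, uncountably many $\sigma$ remain.

Therefore there are $V$ and $j$ such that, for uncountably many $\sigma$,
\[
(\sigma,r(\sigma))\in V,\qquad \Psi(\sigma,r(\sigma))=\gamma_j(\theta_\sigma),\qquad \theta_\sigma\in O,\qquad g'(\theta_\sigma)\neq0 .
\]
The $\theta_\sigma$ are distinct, since $g(\theta_\sigma)=\sigma$. So one of them, $\theta_0=\theta_{\sigma_0}$, is a limit of others. The identity $\gamma_j(\theta)=\Psi(g(\theta),r_V(\gamma_j(\theta)))$ holds at all these points. Differentiating it at $\theta_0$ gives
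\[
A:=\gamma_j'(\theta_0)\in g'(\theta_0)\,\partial_\sigma\Psi(\sigma_0,r(\sigma_0))+\R N(\sigma_0).
\]
Thus $w^\top Aw=0$ and $Aw\ne0$ for $w=w(\sigma_0)$. But the good point $\gamma_j(\theta_0)$ is the first or last point of $K$ on the line through it with direction $N_w$. This contradicts Lemma \ref{lem3.3}. \qed

\medskip
A \emph{chord} is an open segment whose end points lie in $K\cup Z$ and differ by a matrix of rank one. A $C^1$ surface in $\mathcal S$ is \emph{timelike} if each of its tangent planes contains a positive definite matrix. We write $\mathcal H^s$ for Hausdorff measure.

\begin{lemma}\label{lem3.5}
There is a compact set $E\supset K$ with $\mathcal H^2(E)=0$ such that the points of chords that lie outside $E$ are covered by countably many embedded timelike $C^1$ surfaces.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem3.5}.}~~Let $K_i$ be the closure of $\{\sigma\in I_i:\gamma_i(\sigma)\text{ is good}\}$. Then $K=\bigcup_i\gamma_i(K_i)$. By Lemma \ref{lem3.4} and continuity, $\gamma_i'$ is positive semidefinite on $K_i\cap I_i$. For each point of $Z$, add to the list a constant curve at that point, with $I_i=\R$ and $K_i=\{0\}$.

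Every chord now joins points $\gamma_i(\sigma)$ and $\gamma_j(\theta)$, with $\sigma\in K_i\cap I_i$ and $\theta\in K_j\cap I_j$, such that $N=\gamma_j(\theta)-\gamma_i(\sigma)$ is a positive multiple of some $N_w$. Put
\[
p_1=w^\top\gamma_i'(\sigma)w\ge0,\qquad p_2=w^\top\gamma_j'(\theta)w\ge0 .
\]
Call the chord \emph{degenerate} if $p_1p_2=0$ for some such representation. This includes every chord with an end point in $Z$. Let $E$ be the union of $K$, $Z$ and the degenerate chords. A limit of degenerate chords is a point of $K\cup Z$, a chord with an end point in $Z$, or a chord with $p_1p_2=0$. So $E$ is compact.

We use Theorem 3.4.3 of Federer (1969): a $C^l$ map on an open subset of $\R^e$, $e\geq2$, sends the set where its derivative has rank at most one to a set of $\mathcal H^{1+(e-1)/l}$-measure zero. Let
\[
\Theta(\sigma,\theta,r)=(1-r)\gamma_i(\sigma)+r\gamma_j(\theta),\qquad 0<r<1.
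\]
Note that a positive semidefinite matrix $B$ with $w^\top Bw=0$ is a multiple of $N$. So if $p_1=p_2=0$, the derivative of $\Theta$ has rank one. By Federer's theorem with $e=3$ and $l=2$, these chords form an $\mathcal H^2$-null set.

Now let $(p_1,p_2)\ne(0,0)$. The gradient of $\Delta(\sigma,\theta)=\det(\gamma_j(\theta)-\gamma_i(\sigma))$ is $(\operatorname{tr}N)(-p_1,p_2)$. So $(\sigma,\theta)$ lies on the one-dimensional manifold $Y=\{\Delta=0,\nabla\Delta\ne0\}$, whose tangent there is $(p_2,p_1)$. The range of the derivative of $\Theta$ restricted to $Y\times(0,1)$ is spanned by $N$ and
\[
B=(1-r)p_2\gamma_i'(\sigma)+rp_1\gamma_j'(\theta).
\]
The matrix $B$ is positive semidefinite and $w^\top Bw=p_1p_2$. If $p_1p_2=0$, the rank is one. By Federer's theorem with $e=2$ and $l=1$, these chords also form an $\mathcal H^2$-null set. Hence $\mathcal H^2(E)=0$.

If $p_1p_2>0$, then $N+B$ is positive definite. Near such a point, the restriction of $\Theta$ is an embedding onto a timelike surface. Countably many of these neighborhoods suffice. \qed

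\medskip
\noindent{\bf Proof of Theorem \ref{the2.2}.}~~Suppose first that an entry of one profile is constant, say $m_{12}\equiv c$. The bivariate result of Engelke et al. (2015) gives $\tilde m_{12}\equiv c$. By Lemma \ref{lem3.1}, $\int e^{-2u_1u_3\lambda_{13}-2u_2u_3\lambda_{23}}d\mu=0$ on $H$. The points $(u_1u_3,u_2u_3)$, $u\in H$, cover an open set, so $\mu=0$. We may therefore assume that no entry is constant, and use Lemma \ref{lem3.5}.

We claim that
\begin{equation}\label{eq3.8}
\mu=P(\partial)f\quad\text{for some }f\in L^2(\R^3)\text{ with compact support.}
\end{equation}
The map $u\mapsto\xi(u)$ is a two-sheeted holomorphic covering of $\{\xi_1\xi_2\xi_3\ne0\}$. The even function $\hat\mu(\xi(u))=L_\mu(u)$ vanishes where $u_1+u_2+u_3=\pm1$. By \eqref{eq3.2}, $\hat\mu/P$ is holomorphic on $\{\xi_1\xi_2\xi_3\ne0\}$. It is also holomorphic on $\{P\ne0\}$. What remains is the union of the three coordinate axes, which has complex codimension two and is removable. So $\hat\mu/P$ is entire.

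The Hessian of $q^2$ is $2\nabla q\nabla q^\top+2q\nabla^2q$. It is homogeneous of degree two, and it is nonzero for $\xi\neq0$ because $\nabla^2q$ has rank three. The second derivatives of $\xi_1\xi_2\xi_3$ are $O(|\xi|)$. Hence $P^*(\xi)\ge c(1+|\xi|)^2$, and Lemma \ref{lem3.2} gives \eqref{eq3.8}.

The principal part of $P$ is $q^2$. The covector $\Sigma\maps to\operatorname{tr}(\Xi\Sigma)$, $\Xi\in\mathcal S$, has coordinates $\xi=4(-\Xi_{12},\Xi_{11}+\Xi_{12},\Xi_{22}+\Xi_{12})$, and $q(\xi)=16\det\Xi$. So the characteristic covectors are the multiples of the matrices $ww^\top$, and the corresponding bicharacteristics are straight lines with direction $N_w$. The characteristic planes $\{X:w^\top Xw=0\}$ contain no positive definite matrix, so timelike surfaces are noncharacteristic.

We use two classical facts about distribution solutions of a linear differential equation with analytic coefficients in an open set.
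\begin{itemize}
\item[(a)] Suppose that the principal symbol is a power of a real symbol $q$ with $\nabla_\xi q\ne0$ on $\{q=0,\xi\ne0\}$. Then the analytic wave front set of a solution lies in $\{q=0\}$ and is a union of bicharacteristics of $q$, maximal over the open set. No condition on the lower-order terms is needed (Bony and Schapira, 1976).
\item[(b)] A solution that vanishes on one side of a noncharacteristic $C^1$ surface vanishes near the surface (Holmgren's theorem; H\"ormander, 1990, Theorem 8.6.5).
\end{itemize}
Both apply to $f$ in $\mathcal S\setminus K$.

Let $S$ be the support of $f$, and let $\Omega=\mathcal S\setminus E$ with $E$ from Lemma \ref{lem3.5}. The open set $\Omega$ is connected, because a closed $\mathcal H^2$-null set does not separate $\R^3$. Put $F=\Omega\cap\partial S$. The function $f$ is not analytic near any point of $F$. By (a), such a point lies on a line with direction $N_w$ that stays in $S$, in each direction, until it meets $K$. As $S$ is compact, the line meets $K$ on both sides. So every point of $F$ lies on a chord. By Lemma \ref{lem3.5}, $F$ is covered by countably many compact subsets of timelike surfaces.

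Suppose that $F\ne\emptyset$. Since $F$ is locally compact, Baire's theorem gives a point $\Sigma_0\in F$ near which $F$ lies in one of these surfaces. Choose a small neighborhood $V\subset\Omega$ of $\Sigma_0$ which the surface divides into two connected open halves. Neither half meets $\partial S$, so each half is contained in $S$ or disjoint from $S$. The open set $V\setminus S$ is nonempty, so one half is disjoint from $S$. By (b), $f$ vanishes near $\Sigma_0$, contradicting $\Sigma_0\in S$.

Thus $F=\emptyset$. Since $\Omega$ is connected and unbounded, $S\subset E$. The set $E$ has Lebesgue measure zero and $f\in L^2$, so $f=0$. By \eqref{eq3.8}, $\mu=0$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{the2.3}.}~~Let $G_{\tilde\eta}=G_\eta$. By the bivariate result of Engelke et al. (2015), each $\lambda_{jl}$ has the same law under both measures. So $\mu$ has bounded support and $L_\mu=0$ on $H$. We may assume that $d\ge3$.

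Call two entries \emph{adjacent} if they share an index. For $u=(s,t,1-s-t,0,\dots,0)$, the coefficient of $st$ in $e^{-u^\top\Lambda u}$ is $4\lambda_{13}\lambda_{23}$ plus a linear function of $\Lambda$. By symmetry, any two adjacent entries have the same covariance under $\eta$ and $\tilde\eta$. By Hoeffding's identity, among couplings of two bounded marginals the comonotone coupling is the unique maximizer of the covariance, and the countermonotone coupling is the unique minimizer. So in cases (i) and (ii), any two adjacent entries have the same joint law under both measures.

In case (ii) it follows that, $\tilde\eta$-almost surely, the numbers $m_{jl}^{-1}(\lambda_{jl})$ agree for adjacent entries, and hence for all entries. Their common value is uniformly distributed, so $\tilde\eta=\eta$.

In case (i), recall that pairwise comonotone variables are jointly comonotone, so that their marginals determine their joint law. This settles $d=3$. For $d\ge4$ it shows that $(\lambda_{14},\lambda_{24},\lambda_{34})$ has the same law under both measures. For $u=(r,s,t,1-r-s-t,0,\dots,0)$, the coefficient of $rst$ in $e^{-u^\top\Lambda u}$ is
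\[
4(\lambda_{12}\lambda_{34}+\lambda_{13}\lambda_{24}+\lambda_{23}\lambda_{14})
\]
plus a polynomial in $\lambda_{14},\lambda_{24},\lambda_{34}$. So the displayed sum has $\mu$-integral zero. Each of its terms has nonnegative $\mu$-integral because $\eta$ is comonotone, and hence each has integral zero. By symmetry, all pairs of entries are comonotone under $\tilde\eta$, and $\tilde\eta=\eta$.

In case (iii), fix $j\ne l$ and a real $p\in H$. Let $w$ be the difference of the $j$th and $l$th unit vectors. Let $\nu$ be the image of $e^{-p^\top\Lambda p}\mu(d\Lambda)$ under $\Lambda\mapsto(s,t)=(2p^\top\Lambda w,-2\lambda_{jl})$. Then $\hat\nu(z,z^2)=L_\mu(p+zw)=0$ for all $z\in\C$. Lemma \ref{lem3.2} applies with $Q=\xi_2-\xi_1^2$, since $Q^*\ge c(1+|\xi_1|^2+|\xi_2|)$ on $\ii\R^2$. It gives $\nu=(\partial_t-\partial_s^2)f$ with $f\in L^2$ of compact support.

For $t$ outside a compact null set, $f$ solves the heat equation. There it is analytic in $s$ and has bounded support, so it vanishes. Hence $f=0$ and $\nu=0$. In particular, $\int\lambda_{jl}e^{-p^\top\Lambda p}d\mu=0$ for all real $p\in H$. So the signed measure $\lambda_{jl}\mu$ also has a transform that vanishes on $H$, and its support lies in that of $\mu$. By induction all moments of $\mu$ vanish, and $\mu=0$. \qed

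\medskip
\noindent{\bf Proof of Theorem \ref{the2.4}.}~~Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Define $b=b_n>0$ by $n\phi(b)=b$, and put
\[
\beta_n=\frac{b^2}{2\log n},\qquad \delta_n=\beta_n-1\sim-\frac{\log\log n}{2\log n}.
\]
Write $t_j=\Phi^{-1}(1+x_j/n)=b+\tau_{nj}/b$, so that $\tau_{nj}\to\tau_j=-\log(-x_j)$. Let $\Lambda$ range over a compact convex subset of $\D$ containing the values of both profiles. Let $X\sim N(0,R)$ with $R=\mathbf 1\mathbf 1^\top-\Lambda/\log n$. Then
\[
T_n(\Lambda):=n\mathbb P(X_j>t_j\text{ for some }j)=\sum_{J\ne\emptyset}(-1)^{|J|-1}S_{n,J}(\Lambda),
\]
where $S_{n,J}(\Lambda)=n\mathbb P(X_j>t_j,\ j\in J)$. The terms with $|J|=1$ do not depend on $\Lambda$.

Fix $J$ with $r=|J|\ge2$, and extend vectors indexed by $J$ by zeros. Fourier inversion gives, for any fixed values $\operatorname{Re}z_j>0$,
\[
S_{n,J}(\Lambda)=\frac n{(2\pi)^r}\int_{\R^J}\frac{\exp(-z\cdot t+\frac12z^\top Rz)}{\prod_{j\in J}z_j}\,d(\operatorname{Im}z).
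\]
Let $\mathbf e\in\R^J$ have all entries $1/r$. Substitute $z=bw$ with
\[
w=(1+\ii y/b)\mathbf e+\ii v,\qquad y\in\R,\quad v\in\R^J,\quad \textstyle\sum_jv_j=0,
\]
and let $dv$ be Lebesgue measure in $r-1$ of the coordinates of $v$. The Jacobian is $b^{r-1}$, and we obtain
\begin{equation}\label{eq3.9}
S_{n,J}(\Lambda)=(2\pi)^{1-r}\iint\phi(y)\,\frac{\exp(-w\cdot\tau_n-\beta_nw^\top\Lambda w)}{\prod_{j\in J}w_j}\,dv\,dy .
\end{equation}
Here $\operatorname{Re}w_j=1/r$. Since $v^\top\Lambda v\le-c|v|^2$, for $\beta\in[\frac12,2]$ and $\zeta\in\C^d$ with $|\zeta|\le4$,
\begin{equation}\label{eq3.10}
\big|e^{-\beta(w+\zeta)^\top\Lambda(w+\zeta)}\big|\le C\exp(-c|v|^2+Cy^2/b^2).
\end{equation}
Hence the $T_n$ are uniformly bounded and uniformly Lipschitz for large $n$. Therefore
\[
-\log G_n(x)=-\sum_{i=1}^n\log\Big(1-\frac{T_n(m(i/n))}n\Big)=\int T_n\,d\eta+O(n^{-\alpha}),
\]
and
\begin{equation}\label{eq3.11}
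G_n(x)-\tilde G_n(x)=-\big(G(x)+o(1)\big)\Big(\int T_n\,d\mu+O(n^{-\alpha})\Big).
\end{equation}

If $k=\infty$, then $\int T_n\,d\mu=0$ by \eqref{eq3.9}, which gives the bound in (ii). For $d\le3$ the points $(u_ju_l)_{j<l}$, $u\in\R^d$, cover an open set, so $L_\mu\equiv0$ implies $\mu=0$. This proves (ii).

Now let $k<\infty$. As $L_\mu$ is even, $L_\mu(u)=((\sum_ju_j)^2-1)^kM(u)$, where $M$ is entire and does not vanish identically on $H$. By \eqref{eq3.1} and Cauchy's estimates, $M(\sqrt\beta w)$ and each fixed derivative of $M$ at $\sqrt\beta w$ satisfy a bound of the form \eqref{eq3.10}. From \eqref{eq3.9},
\[
\int S_{n,J}\,d\mu=\int\phi(y)\big(\beta_n(1+\ii y/b)^2-1\big)^kB_{n,J}(y)\,dy,\qquad
B_{n,J}(y)=(2\pi)^{1-r}\int\frac{e^{-w\cdot\tau_n}M(\sqrt{\beta_n}\,w)}{\prod_{j\in J}w_j}\,dv .
\]
The bounds on $M$ give $|B_{n,J}(y)-B_{n,J}(0)|\le Cb^{-1}|y|e^{Cy^2/b^2}$. They also give
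\[
B_{n,J}(0)\to B_J:=(2\pi)^{1-r}\int\frac{e^{-u\cdot\tau}M(u)}{\prod_{j\in J}u_j}\,dv,\qquad u=\mathbf e+\ii v .
\]
Since $\delta_n=o(1/b)$,
\[
\big(\beta_n(1+\ii y/b)^2-1\big)^k=(\delta_n+2\ii y/b)^k+O\big(b^{-k-1}(1+|y|)^{2k}\big).
\]
By the binomial theorem,
\[
\int\phi(y)(\delta_n+2\ii y/b)^k\,dy\sim
\begin{cases}(2h-1)!!\,(-4/b^2)^h,&k=2h,\\ (2h+1)!!\,\delta_n(-4/b^2)^h,&k=2h+1.\end{cases}
\]
In both cases this is asymptotic to $-k!\,r_{n,k}$, and $b^{-k-1}=o(|r_{n,k}|)$. Thus
\begin{equation}\label{eq3.12}
\frac1{r_{n,k}}\int T_n\,d\mu\longrightarrow-k!\sum_{|J|\ge2}(-1)^{|J|-1}B_J .
\end{equation}

To identify the sum, note that $T_n(\beta\Lambda)\to\ell_{\beta\Lambda}(-x)$, by \eqref{eq1.2} for a constant profile. Letting $n\to\infty$ in \eqref{eq3.9} gives
\[
\int\ell_{\beta\Lambda}(-x)\,\mu(d\Lambda)=(\beta-1)^k\sum_{|J|\ge2}(-2\pi)^{1-|J|}\int\frac{e^{-u\cdot\tau}M(\sqrt\beta\,u)}{\prod_{j\in J}u_j}\,dv .
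\]
So the limit in \eqref{eq3.12} is $-A_k(x)$. With \eqref{eq3.11}, this proves the limit in (i).

Finally, suppose that $A_k\equiv0$, and regard it as a function of $\tau\in\R^d$. The operator $\partial_{\tau_1}\cdots\partial_{\tau_d}$ removes all terms except the one with $J=\{1,\dots,d\}$. It leaves $\int e^{-\ii v\cdot\tau}M(\mathbf e+\ii v)\,dv=0$ for all $\tau$. By Fourier uniqueness and analytic continuation, $M=0$ on $H$, which is a contradiction. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item \'Asgeirsson, L. (1937). \"Uber eine Mittelwertseigenschaft von L\"osungen homogener linearer partieller Differentialgleichungen 2. Ordnung mit konstanten Koeffizienten. \emph{Math. Ann.} 113, 321--346.
\item Bony, J.-M. and Schapira, P. (1976). Propagation des singularit\'es analytiques pour les solutions des \'equations aux d\'eriv\'ees partielles. \emph{Ann. Inst. Fourier} 26, 81--140.
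\item Bruni, C. and Koch, G. (1985). Identifiability of continuous mixtures of unknown Gaussian distributions. \emph{Ann. Probab.} 13, 1341--1357.
\item Engelke, S., Kabluchko, Z. and Schlather, M. (2015). Maxima of independent, non-identically distributed Gaussian vectors. \emph{Bernoulli} 21, 38--61.
\item Federer, H. (1969). \emph{Geometric Measure Theory}. Springer.
\item Frick, M. and Reiss, R.-D. (2013). Expansions and penultimate distributions of maxima of bivariate normal random vectors. \emph{Statist. Probab. Lett.} 83, 2563--2568.
\item Hashorva, E., Peng, Z. and Weng, Z. (2016). Higher-order expansions of distributions of maxima in a H\"usler-Reiss model. \emph{Methodol. Comput. Appl. Probab.} 18, 181--196.
\item H\"ormander, L. (1990). \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.
\item H\"usler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. \emph{Statist. Probab. Lett.} 7, 283--286.
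\item Liao, X., Peng, L., Peng, Z. and Zheng, Y. (2016). Dynamic bivariate normal copula. \emph{Sci. China Math.} 59, 955--976.
\item Milne, S. C. (1980). Peano curves and smoothness of functions. \emph{Adv. Math.} 35, 129--157.
\item Ralston, J. (1982). Gaussian beams and the propagation of singularities. In \emph{Studies in Partial Differential Equations}, MAA Stud. Math. 23, 206--248.
\item Sibuya, M. (1960). Bivariate extreme statistics, I. \emph{Ann. Inst. Statist. Math.} 11, 195--210.
\item Teicher, H. (1960). On the mixture of distributions. \emph{Ann. Math. Statist.} 31, 55--73.
\item Wang, R., Liao, X. and Peng, Z. (2017). Second-order expansions for maxima of dynamic bivariate normal copulas. arXiv:1702.01234.
\item Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. \emph{Ann. Math. Statist.} 39, 209--214.
\end{list}

\end{document}
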